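\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}
\title{Welfare Maximization via Marginal Treatment Effects\\ with a Three-Valued Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy maker must fill a fixed number of treatment slots, using data in which treatment was self-selected. The marginal treatment effect (MTE) is additively separable but otherwise nonparametric. The instrument takes three values, the covariates affect selection through one index, and the propensity score stays away from zero and one. We show that, for almost every first stage in an explicit open set, an empirical welfare maximization rule has regret of order $\sqrt{v/n}$ over any policy class of VC-dimension $v$. This is the minimax rate under a randomized experiment, and it is attained with an estimated first stage. In this model two instrument values do not suffice. Neither does any probit or logit first stage that is linear in the index, however many values the instrument takes. The main step is to prove that a pair of monotone maps of an interval, one of them randomly perturbed, is an expander.
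\begin{description}
\item {\bf Keywords:} capacity constraint, discrete instrument, empirical welfare maximization, marginal treatment effects, minimax regret, monotone expander
\item {\bf JEL Codes:} C14, C21, C26
\end{description}
\end{abstract}

\section{Introduction}

Schools, training programs and childcare centers have a limited number of places, and the evidence on who benefits from a place usually comes from people who chose to take one. Without such self-selection, Kitagawa and Tetenov (2018) show that empirical welfare maximization (EWM) over a class of VC-dimension $v$ has regret of order $\sqrt{v/n}$, and that no rule does better. Sasaki and Ura (2020) allow for self-selection by expressing welfare through the integral of the marginal treatment effect (MTE) over $[0,1]$. To learn this integral, one either needs an instrument that moves the propensity score all the way from zero to one, or extrapolates with a functional form. Their root-$n$ regret bound uses a polynomial MTE and a parametric first stage. Many instruments, however, take a few values and move the propensity score only moderately. We ask whether such an instrument can deliver the experimental rate without a parametric model.

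We keep the additive separability of the specification in Sasaki and Ura (2020), and we drop its linear and polynomial forms. When the number of slots is fixed, the policy maker needs the selection bias only up to a constant. The bias is a function of the propensity score, and the data reveal its increments between scores that share a covariate value. Suppose that selection depends on one covariate index and a discrete instrument. Then each score is linked to only finitely many others, so the bias has to be recovered along chains of unbounded length. One would expect sampling error to accumulate along these chains and to rule out the root-$n$ rate.

Our main result, Theorem \ref{thm:main}, is that this typically does not happen. Let the instrument take three values and interact with the index. For almost every such first stage, the map from increments to the selection bias is bounded in $L^2$. Theorem \ref{thm:upper} then gives an EWM rule with regret $O(\sqrt{v/n})$, which allows for a nonparametric first step. Theorem \ref{thm:lower} shows that the rate, the number three, and the qualifier ``almost every'' cannot be improved. In particular, all probit and logit first stages that are linear in the index are exceptional. Without interactions, a three-valued instrument in these models leaves a minimax regret of at least order $n^{-1/3}$.

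Two recent papers also bound regret through the MTE. Liu (2026) studies rules that manipulate the instrument, and obtains the root-$n$ rate from parametric models or doubly robust scores. The leading identification conditions there use either a propensity score that is continuously distributed given the covariates, or linear outcome equations. Burgh and Melo (2026) study risk-averse welfare. The estimation error of the MTE enters their bound additively, so the root-$n$ rate is preserved when the MTE is parametric. Those papers cover objectives that we do not. We in turn need neither a continuous instrument nor a parametric outcome equation.

\medskip
{\bf Relation to the Literature:}
Our criterion is the regret of Manski (2004); see Athey and Wager (2021) for observational data and Bhattacharya and Dupas (2012) for capacity constraints. Byambadalai (2022) and Tan, Blanchet and Syrgkanis (2026) address limited instrument support by partial identification. Separability is common in work on the MTE (Heckman and Vytlacil, 2005; Carneiro, Heckman and Vytlacil, 2011), and Brinch, Mogstad and Wiswall (2017) show its value with a discrete instrument. Offsetting an instrument by a covariate is an idea of Vytlacil and Y{\i}ld{\i}z (2007), among others. Torgovitsky (2015), D'Haultf{\oe}uille and F\'evrier (2015) and Feng (2020) obtain identification along chains. We ask when identification of this kind is well posed. Genericity is meant in the sense of Hunt, Sauer and Yorke (1992), which Andrews (2017) applied to completeness conditions.

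The inequality in Theorem \ref{thm:main} says that finitely many monotone maps of an interval form an expander. Such maps were first constructed by Bourgain (2009) and Bourgain and Yehudayoff (2013), from M\"obius maps and growth estimates in $SL_2(\mathbb R)$; see also Dvir and Wigderson (2010) and Boutonnet, Ioana and Salehi Golsefidy (2017). We know of no earlier proof that random or generic monotone maps have this property. From Bourgain and Yehudayoff we borrow the reduction to one frequency band at a time. Within a band, we adapt the random signing of locally sparse graphs due to Bilu and Linial (2006); see Mohanty, O'Donnell and Paredes (2020) for its analysis by the trace method. We also use the classical magnification argument of Shub and Sullivan (1985).

\medskip
{\bf Organization:}
Section \ref{sec:model} sets up the model, and Section \ref{sec:main} states the main result. Section \ref{sec:ewm} derives the regret bounds. Section \ref{sec:concl} discusses limitations. Longer proofs are in the appendix.

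\section{The model}\label{sec:model}

We observe an outcome $Y$, a binary treatment $D$, covariates $X$, and an instrument $Z_0\in\{0,\dots,L-1\}$. After the usual normalization of the unobserved resistance to treatment,
$$
Y=DY_1+(1-D)Y_0,\qquad D=1\{U\le p_{Z_0}(X)\},\qquad U\mid (Z_0,X)\sim\text{Uniform}(0,1).
$$
Write $e_z(x)=P(Z_0=z\mid X=x)$, and fix a constant $M\ge L$.

\begin{assumption}[Model Restrictions]\label{as:model}
For $d\in\{0,1\}$ and every $z$:
\begin{enumerate}
\item[(i)] $|Y_d|\le1$ and $E[Y_d\mid Z_0,X,U]=\mu_d(X)+k_d(U)$, where $k_d\in C^1[0,1]$ and $|k_d|,|k_d'|\le M$;
\item[(ii)] $e_z(X)\ge 1/M$, and $p_z(X)$ has a density bounded by $M$ and takes values in a closed interval $I\subset[1/M,1-1/M]$ that does not depend on $z$.
\end{enumerate}
\end{assumption}

Part (i) makes the MTE separable:
$$
MTE(u,x)=E[Y_1-Y_0\mid U=u,X=x]=\mu(x)+k_1(u)-k_0(u),\qquad \mu=\mu_1-\mu_0 .
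$$
It permits selection on unobserved gains and puts no functional form on $\mu_d$ or $k_d$. Part (ii) excludes identification at infinity.

Let $m_{dz}(x)=E[Y\mid D=d,Z_0=z,X=x]$, and let $\Delta_z=m_{1z}-m_{0z}$ be the observed contrast between the treated and the untreated. Averaging part (i) over $\{U\le p_z(x)\}$ and over its complement gives
\begin{equation}\label{eq:bias}
\Delta_z(x)=\mu(x)+h(p_z(x)),\qquad
h(p)=\frac1p\int_0^pk_1(u)\,du-\frac1{1-p}\int_p^1k_0(u)\,du .
\end{equation}
We call $h$ the selection bias. Since $h(p)=\int_0^1\{k_1(sp)-k_0(1-s+sp)\}ds$, we have $|h'|\le M$. By \eqref{eq:bias}, $h''$ is bounded on $[1/(2M),1-1/(2M)]$ by a constant depending only on $M$.

\section{The main result}\label{sec:main}

The policy maker treats a fraction $\kappa\in(0,1)$ of the population. She chooses a priority group $G$, a set of covariate values, from a class $\mathcal G$. If the group is too large, its members enter a lottery. If it is too small, the remaining slots are allocated to the others by lottery. With $1_G=1\{X\in G\}$ and $P(G)=E[1_G]$, the probability of treatment is
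$$
\kappa+\lambda(P(G))\{1_G-P(G)\},\qquad \lambda(q)=\min\Big\{\frac\kappa q,\frac{1-\kappa}{1-q}\Big\}.
$$
The function $\lambda$ is Lipschitz and takes values in $[\min(\kappa,1-\kappa),1]$. Let $\tau(x)=\int_0^1MTE(u,x)du$, which equals $\mu(x)$ plus a constant. As in Theorem 1 of Sasaki and Ura (2020), mean welfare is
\begin{equation}\label{eq:welfare}
W(G)=E[Y_0]+\kappa E[\tau(X)]+\lambda(P(G))\Gamma(G),\qquad \Gamma(G)=\Cov(1_G,\mu(X)).
\end{equation}
The average effect $E[\tau(X)]$ is not identified, because the data are silent about $k_1$ to the right of $I$. With a fixed capacity, it does not affect the ranking of policies.

By \eqref{eq:bias}, the data reveal the increments $h(p_z)-h(p_0)=\Delta_z-\Delta_0$. Define
$$
\mathcal E(f)=\sum_{z\ge1}E\big[\{f(p_z(X))-f(p_0(X))\}^2\big].
$$
We call the first stage \emph{stable} if, for some $A<\infty$,
\begin{equation}\label{eq:stable}
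\inf_{c\in\mathbb R}\|f-c\|_{L^2(I)}\le A\,\mathcal E(f)^{1/2}\qquad\text{for all }f\in L^2(I).
\end{equation}
This is an infinite-dimensional analogue of the eigenvalue condition in Proposition 1 of Sasaki and Ura (2020). It makes $\Gamma$ a weighted average of observed contrasts.

\begin{proposition}[Representation]\label{prop:rep}
Under Assumption \ref{as:model} and \eqref{eq:stable}, for every $G$ there are weights $w_{G,z}$, determined by $G$, the first stage and the law of $X$, such that $\sum_{z\ge1} E[w_{G,z}(X)^2]\le MA^2/4$ and
$$
\Gamma(G)=\Cov(1_G,\Delta_0(X))-\sum_{z\ge1}E\big[w_{G,z}(X)\{\Delta_z(X)-\Delta_0(X)\}\big].
$$
\end{proposition}
\begin{proof}
We have $|\Cov(1_G,f(p_0(X)))|\le\frac12\sqrt M A\,\mathcal E(f)^{1/2}$. This covariance is therefore a well-defined bounded linear functional of the vector $(f\circ p_z-f\circ p_0)_{z\ge1}\in L^2(P_X)^{L-1}$. Let $(w_{G,z})_{z\ge1}$ be its Riesz representer, take $f=h$, and use \eqref{eq:bias}.
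\end{proof}

The question is whether \eqref{eq:stable} holds. If $(p_0(X),p_1(X))$ has a density bounded below on a rectangle, Fubini's theorem gives the inequality on each side of the rectangle. When selection depends on a single index, the scores lie on a curve and no such averaging is available. This is the case that we settle.

\begin{assumption}[Index Model with an Interaction]\label{as:index}
$L=3$, and $p_z(X)=\nu_z(T)$ for a scalar function $T\in[0,1]$ of $X$ whose density is bounded away from zero and infinity. Moreover:
\begin{enumerate}
\item[(i)] $\nu_z\in C^2[0,1]$, $\nu_z'>0$, $0<\nu_0<\nu_1<\nu_2<1$, and $I=[\nu_0(0),\nu_2(1)]$;
\item[(ii)] there are $\theta\in C^2(I)$ with $\theta'>0$ and a closed interval $J_0\subset[0,1]$ such that, with $\theta_z=\theta\circ\nu_z$,
$$
\theta_2-\theta_0=1\text{ on }[0,1],\qquad (\theta_1-\theta_0)'\ne0\text{ on }J_0,\qquad |\theta_0(J_0)|\ge4 .
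$$
\end{enumerate}
\end{assumption}

In part (ii), $\theta$ is a scale on which the largest effect of the instrument is constant. The effect of the middle value must vary monotonically with the index, over a stretch that is four times as long as the largest effect.

For an example, let $\nu_z(t)=F(a_z+b_zt)$, where $F$ is the normal or logistic distribution function and $b_z>0$. Suppose that the three lines are ordered on $[0,1]$, are at most $b_0/4$ apart there, and are neither all parallel nor concurrent. Then (ii) holds with $J_0=[0,1]$. If $b_2=b_0$, take $\theta(F(y))=y/(a_2-a_0)$. Otherwise take $\theta(F(y))=\log|y-y^*|/\log(b_2/b_0)$, where $y^*$ is the height at which the outer lines meet.

To define ``almost every,'' fix an integer $r\ge2$ and a smooth function $\psi$ that equals one on $[0,1]$ and vanishes outside $(-1,2)$. With independent $\omega_{lk}\sim\text{Uniform}[-1,1]$, put
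\begin{equation}\label{eq:noise}
\xi(t)=\sum_{l\ge0}\sum_{k=0}^{2^l-1}2^{-l(r+1)}\omega_{lk}\,\psi(2^lt-k),\qquad t\in[0,1].
\end{equation}
The series converges in $C^r[0,1]$ uniformly in $\omega$, so its law has compact support in that space.

\begin{theorem}[Generic Stability]\label{thm:main}
Fix any $\nu_0$ and $\nu_2$. Let $\mathcal O$ be the open set of curves $\nu_1\in C^r[0,1]$ for which Assumption \ref{as:index} holds, and let $\mathcal B\subset\mathcal O$ consist of those for which the first stage is not stable. Then $\mathcal B$ is a Borel set, and
$$
P(\bar\nu+\varsigma\xi\in\mathcal B)=0\qquad\text{for every }\bar\nu\in C^r[0,1]\text{ and every }\varsigma>0 .
$$
\end{theorem}

The proof is in Appendix \ref{app:main}. Every translate of $\mathcal B$ is null for one compactly supported measure, so $\mathcal B$ is \emph{shy} in the terminology of Hunt, Sauer and Yorke (1992). This is the sense in which almost every $\nu_1\in\mathcal O$ is stable. Concretely, an arbitrarily small perturbation \eqref{eq:noise} of any curve in $\mathcal O$ is stable with probability one. Further instrument values with scores in $I$ only increase $\mathcal E$, and hence preserve stability.

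Applied to an indicator function, \eqref{eq:stable} says that every subset of $I$ of measure at most $|I|/2$ has a fixed fraction of its mass moved outside it by one of the maps $(\nu_z\circ\nu_0^{-1})^{\pm1}$. This is the expander property mentioned in the introduction. To prove it, we use the interaction to magnify many short pieces of $\nu_1$ into long maps with independent fine structure. These maps give an oscillating function independent random phases, so their average nearly annihilates it.

\section{Applications to empirical welfare maximization}\label{sec:ewm}

Let $\mathcal G$ be countable with VC-dimension $v\ge1$, and let $W_{\mathcal G}=\sup_{G\in\mathcal G}W(G)$. Section \ref{sec:rule} constructs a rule for any stable first stage, with or without an index structure. Section \ref{sec:lower} gives lower bounds.

\subsection{Empirical welfare maximization with an estimated first stage}\label{sec:rule}

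We have a random sample of size $n$, together with preliminary estimators computed from independent data.

\begin{assumption}[First Step]\label{as:first}
There are estimators $\hat p_z$, $\hat e_z$, $\hat m_{dz}$ and an interval $\hat I$, with $\hat p_z\in\hat I$ and $|\hat m_{dz}|\le1$. Let $\epsilon$ be the largest of the sup-norm errors of $\hat p_z$ and $\hat e_z$ and the errors in the endpoints of $\hat I$. With probability at least $1-Mn^{-1/2}$,
$$
\epsilon\le Mn^{-1/3}\qquad\text{and}\qquad \epsilon\,\max_{d,z}\|\hat m_{dz}-m_{dz}\|_{L^2(P_X)}\le Mn^{-1/2}.
$$
\end{assumption}

If $p_z$, $e_z$ and $I$ are known, one may take $\hat m_{dz}=0$, and $\mu_d$ needs no smoothness. If $e_z$ and the index are known, local linear regression estimates the $C^2$ curves $\nu_z$ at the uniform rate $(\log n/n)^{2/5}$. Outcome regressions that converge at the rate $n^{-1/6}$ are then more than enough.

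For a function $\gamma$ that stands in for $h'$, define the scores
$$
R_z=\hat m_{1z}-\hat m_{0z}+\frac{1\{Z_0=z\}}{\hat e_z}
\left\{\frac{D(Y-\hat m_{1z})}{\hat p_z}-\frac{(1-D)(Y-\hat m_{0z})}{1-\hat p_z}-\gamma(\hat p_z)(D-\hat p_z)\right\},
$$
where all functions are evaluated at $X$. These are the usual doubly robust scores, with an extra term that corrects for evaluating $h$ at an estimated argument. Let $\mathcal F_N$ be the space of continuous functions that are linear on each of $N$ equal cells of $\hat I$ and integrate to zero over $\hat I$. Split the sample into halves, and let $E_n$ and $\Cov_n$ refer to the half in use. Consider the least squares problem
\begin{equation}\label{eq:ls}
\min_{f\in\mathcal F_N}\ \sum_{z\ge1}E_n\big[\{R_z-R_0-f(\hat p_z)+f(\hat p_0)\}^2\big].
\end{equation}
On the first half, solve \eqref{eq:ls} with $\gamma=0$ and $N=\lceil n^{1/6}\rceil$, and call the solution $\tilde h$. On the second half, let $\gamma$ be $\tilde h'$ truncated to $[-M,M]$, with one-sided derivatives at the knots. Solve \eqref{eq:ls} with $N=\lceil n^{1/4}\rceil$, call the solution $\hat h$, and choose
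$$
\hat G\in\arg\max_{G\in\mathcal G}\lambda(E_n[1_G])\,\hat\Gamma(G),\qquad
\hat\Gamma(G)=\Cov_n\big(1_G,\,R_0-\hat h(\hat p_0)\big).
$$

\begin{theorem}[Regret]\label{thm:upper}
Under Assumptions \ref{as:model} and \ref{as:first} and the stability condition \eqref{eq:stable},
$$
E\big[W_{\mathcal G}-W(\hat G)\big]\le C\sqrt{v/n},
$$
where $C$ depends only on $M$, $A$ and $\kappa$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. The rule does not use $A$ or the scale $\theta$.

\subsection{Lower bounds and parametric first stages}\label{sec:lower}

Let $X=(V,T)$, and let $\mathcal G$ be any countable class of sets that depend only on $V$, with VC-dimension $2\le v\le n$. Given curves $\nu=(\nu_0,\dots,\nu_{L-1})$, let $\mathcal P(\nu)$ consist of the distributions satisfying Assumption \ref{as:model} with $T$ uniform on $[0,1]$, $e_z=1/L$ and $p_z(X)=\nu_z(T)$. We take $M$ large enough for part (ii) of that assumption to hold. The law of $V$ given $T$ is unrestricted. Define
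$$
\mathcal R_n(\nu)=\inf_{\tilde G}\sup_{P\in\mathcal P(\nu)}E_{P^n}\big[W_{\mathcal G}-W(\tilde G)\big],
$$
where the rule $\tilde G$ may use $\nu$. Below, $c>0$ does not depend on $n$ or $\mathcal G$, and $F$ is the normal or logistic distribution function.

\begin{theorem}[Lower Bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(i)] For every $\nu$, $\mathcal R_n(\nu)\ge c\sqrt{v/n}$.
\item[(ii)] If $L=2$, $\nu_z\in C^2$, $\nu_z'>0$ and $\nu_0<\nu_1$, then $\mathcal R_n(\nu)\ge c$.
\item[(iii)] If $L\ge3$ and $\nu_z(t)=F(a_z+bt)$ with $b\neq0$ and $a_0<\dots<a_{L-1}$, then $\mathcal R_n(\nu)\ge c\,n^{-(L-2)/(2L-3)}$.
\item[(iv)] If $\nu_z(t)=F(a_z+b_zt)$ with all $b_z\ne0$, then $\sqrt n\,\mathcal R_n(\nu)\to\infty$, for every finite $L$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (iii) rests on the same small-divisor effect as boxcar deconvolution (Johnstone and Raimondo, 2004). Part (iv) and Theorem \ref{thm:upper} show that the example following Assumption \ref{as:index} belongs to $\mathcal B$. Thus the exceptional set is not empty, and an interaction alone does not give the root-$n$ rate. The three theorems combine as follows.

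\begin{corollary}
For every $\nu_0,\nu_2$ and almost every $\nu_1\in\mathcal O$, there are $0<c<C<\infty$ such that
$$
c\sqrt{v/n}\le\mathcal R_n(\nu)\le C\sqrt{v/n}
$$
for all $n$ and all classes $\mathcal G$ as above. Under Assumption \ref{as:first}, the rule $\hat G$ attains this rate without knowing $\nu$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

Under a separable MTE, a fixed number of slots can be allocated from self-selected data at the same regret rate as from a randomized experiment. A continuous instrument, large support and a parametric MTE are all unnecessary. In the index model, three interacting instrument values suffice for almost every first stage, although the customary probit and logit specifications are exceptions.

The result concerns rates. We do not bound the constant $A$, which can be large, and Theorem \ref{thm:main} does not certify any particular first stage. The proof of Theorem \ref{thm:upper} uses \eqref{eq:stable} only on the spline spaces, where it is an eigenvalue condition that can be inspected in the data. We do not claim that Assumption \ref{as:index} (ii) is necessary, and our proof does not cover infinitely smooth perturbations.

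\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. (2017): ``Examples of $L^2$-Complete and Boundedly-Complete Distributions,'' \emph{Journal of Econometrics}, 199, 213--220.
\item Athey, S. and S. Wager (2021): ``Policy Learning with Observational Data,'' \emph{Econometrica}, 89, 133--161.
\item Bhattacharya, D. and P. Dupas (2012): ``Inferring Welfare Maximizing Treatment Assignment under Budget Constraints,'' \emph{Journal of Econometrics}, 167, 168--196.
\item Bilu, Y. and N. Linial (2006): ``Lifts, Discrepancy and Nearly Optimal Spectral Gap,'' \emph{Combinatorica}, 26, 495--519.
\item Bourgain, J. (2009): ``Expanders and Dimensional Expansion,'' \emph{Comptes Rendus Math\'ematique}, 347, 357--362.
\item Bourgain, J. and A. Yehudayoff (2013): ``Expansion in $SL_2(\mathbb R)$ and Monotone Expanders,'' \emph{Geometric and Functional Analysis}, 23, 1--41.
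\item Boutonnet, R., A. Ioana and A. Salehi Golsefidy (2017): ``Local Spectral Gap in Simple Lie Groups and Applications,'' \emph{Inventiones Mathematicae}, 208, 715--802.
\item Brinch, C. N., M. Mogstad and M. Wiswall (2017): ``Beyond LATE with a Discrete Instrument,'' \emph{Journal of Political Economy}, 125, 985--1039.
\item Burgh, J. and E. Melo (2026): ``Risk-Averse Welfare Maximization via Marginal Treatment Effects,'' arXiv:2609.30617.
\item Byambadalai, U. (2022): ``Identification and Inference for Welfare Gains without Unconfoundedness,'' arXiv:2207.04314.
\item Carneiro, P., J. J. Heckman and E. Vytlacil (2011): ``Estimating Marginal Returns to Education,'' \emph{American Economic Review}, 101, 2754--2781.
\item Connes, A., J. Feldman and B. Weiss (1981): ``An Amenable Equivalence Relation Is Generated by a Single Transformation,'' \emph{Ergodic Theory and Dynamical Systems}, 1, 431--450.
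\item D'Haultf{\oe}uille, X. and P. F\'evrier (2015): ``Identification of Nonseparable Triangular Models with Discrete Instruments,'' \emph{Econometrica}, 83, 1199--1210.
\item Dvir, Z. and A. Wigderson (2010): ``Monotone Expanders: Constructions and Applications,'' \emph{Theory of Computing}, 6, 291--308.
\item Feng, J. (2020): ``Matching Points: Supplementing Instruments with Covariates in Triangular Models,'' arXiv:1904.01159.
\item Heckman, J. J. and E. Vytlacil (2005): ``Structural Equations, Treatment Effects, and Econometric Policy Evaluation,'' \emph{Econometrica}, 73, 669--738.
\item Hunt, B. R., T. Sauer and J. A. Yorke (1992): ``Prevalence: A Translation-Invariant `Almost Every' on Infinite-Dimensional Spaces,'' \emph{Bulletin of the American Mathematical Society}, 27, 217--238.
\item Johnstone, I. M. and M. Raimondo (2004): ``Periodic Boxcar Deconvolution and Diophantine Approximation,'' \emph{Annals of Statistics}, 32, 1781--1804.
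\item Kitagawa, T. and A. Tetenov (2018): ``Who Should Be Treated? Empirical Welfare Maximization Methods for Treatment Choice,'' \emph{Econometrica}, 86, 591--616.
\item Liu, Y. (2026): ``Policy Learning under Endogeneity Using Instrumental Variables,'' arXiv:2206.09883.
\item Manski, C. F. (2004): ``Statistical Treatment Rules for Heterogeneous Populations,'' \emph{Econometrica}, 72, 1221--1246.
\item Mohanty, S., R. O'Donnell and P. Paredes (2020): ``Explicit Near-Ramanujan Graphs of Every Degree,'' \emph{Proceedings of the 52nd ACM Symposium on Theory of Computing}.
\item Sasaki, Y. and T. Ura (2020): ``Welfare Analysis via Marginal Treatment Effects,'' arXiv:2012.07624.
\item Shub, M. and D. Sullivan (1985): ``Expanding Endomorphisms of the Circle Revisited,'' \emph{Ergodic Theory and Dynamical Systems}, 5, 285--289.
\item Tan, J., J. Blanchet and V. Syrgkanis (2026): ``Partial Identification of Policy-Relevant Treatment Effects with Instrumental Variables via Optimal Transport,'' arXiv:2604.12263.
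\item Torgovitsky, A. (2015): ``Identification of Nonseparable Models Using Instruments with Small Support,'' \emph{Econometrica}, 83, 1185--1197.
\item van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.
\item Vytlacil, E. and N. Y{\i}ld{\i}z (2007): ``Dummy Endogenous Variables in Weakly Separable Models,'' \emph{Econometrica}, 75, 757--779.
\end{list}}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We identify $L^2[0,1]$ with the $1$-periodic, locally square-integrable functions, and write $\|\cdot\|$ for its norm and for operator norms. A \emph{cell of level $j$} is an interval $[k2^{-j},(k+1)2^{-j})$; its parity is that of $k$. For $j\ge0$, $\Pi_j$ is the orthogonal projection on the $2^j$ Haar functions supported on cells of level $j$. The projection on constants is $\Pi_{-1}$. Lemmas \ref{lem:haar}--\ref{lem:walk} are in Appendix \ref{app:aux}.

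\paragraph{Step 1: Localization.}
It is enough to test \eqref{eq:stable} on continuous $f$. For each $A$, the curves that satisfy it therefore form a relatively closed subset of $\mathcal O$, so $\mathcal B$ is Borel.

Given an open interval $J_*\subset[0,1]$ with rational endpoints and an integer $l_0$, call $\omega_{lk}$ \emph{free} if $l\ge l_0$ and $\psi(2^l\cdot-k)$ is supported in $J_*$. We prove the following claim.

\begin{quote}
If a realization $\nu_1=\bar\nu+\varsigma\xi$ lies in $\mathcal O$, then there is a pair $(J_*,l_0)$ such that redrawing the free coefficients gives a stable first stage almost surely.
\end{quote}

For a fixed pair, Fubini's theorem shows that the realizations which lie in $\mathcal B$, but whose redraws are almost surely stable, form a null set. There are countably many pairs, so the claim implies the theorem.

Fix a realization in $\mathcal O$, with its $\theta$ and $J_0$. Since $0<\theta_1-\theta_0<1$, both $\theta_0(J_0)$ and $\theta_1(J_0)$ are longer than $3$. Shrink $J_0$ slightly, keeping this property, and choose $J_*$ disjoint from it. Redrawing then leaves $\nu_1$ unchanged on $J_0$.

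An integer $K$ will be chosen in Step 5. Constants $C$, and those implicit in $\asymp$, may depend on $r$, the law of $T$, the fixed curves, $\theta$ and $J_0$. They do not depend on $K$ or on the redraw. Constants $C_K$ may also depend on $K$ and $\varsigma$.

\paragraph{Step 2: Reduction to periodic functions.}
Normalize $\theta_0(0)=0$. For $1$-periodic $g$, put $\mathsf d(g)=\|g\circ\theta_1-g\circ\theta_0\|$. It suffices to show, almost surely, that
\begin{equation}\label{eq:circle}
\|g-\Pi_{-1}g\|\le A'\,\mathsf d(g)\qquad\text{for all $g$ and some }A'<\infty .
\end{equation}
Indeed, given $f\in L^2(I)$, let $\tilde f=f\circ\theta^{-1}$, and let $g$ be the periodic extension of $\tilde f|_{[0,1)}$. Because $\theta_2=\theta_0+1$,
$$
\int_0^{\theta_0(1)}|\tilde f(y+1)-\tilde f(y)|^2dy\le C\mathcal E(f).
$$
Telescoping gives $\|\tilde f-g\|_{L^2(\theta(I))}\le C\mathcal E(f)^{1/2}$. Hence $\mathsf d(g)\le C\mathcal E(f)^{1/2}$, and \eqref{eq:stable} follows from \eqref{eq:circle}.

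\paragraph{Step 3: Construction of $K$ maps.}
One of $\theta_1\circ\theta_0^{-1}$ on $\theta_0(J_0)$ and $\theta_0\circ\theta_1^{-1}$ on $\theta_1(J_0)$ has derivative bounded below by a constant greater than one. Call it $\phi$. Its domain contains an integer translate of every interval of length at most $2$.

Given such an interval $J$, translate it into the domain and apply $\phi$. Repeat until the length first exceeds $2$, and let $\Phi_J$ be the composition. Then $2<|\Phi_J(J)|\le C$. If $y_1,y_2,\dots$ are the successive points at which $\phi$ is applied, the chain rule gives
$$
\frac{|\Phi_J''|}{(\Phi_J')^2}\le\sum_a\frac{|\phi''(y_a)|}{\phi'(y_a)^2}\prod_{a'>a}\frac1{\phi'(y_{a'})}\le C .
$$
Thus $\log\Phi_J'$ varies by at most $C|\Phi_J(J)|$, and $\Phi_J'\asymp1/|J|$. By telescoping, $\|g\circ\Phi_J-g\|_{L^2(J)}$ is at most a $J$-dependent constant times $\mathsf d(g)$.

It follows that $\mathsf d(g)=0$ only if $g$ is constant. To see this, let $J$ shrink around a Lebesgue point $y$ of $g$. Since $g\circ\Phi_J=g$ almost everywhere on $J$,
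\begin{equation}\label{eq:erg}
\int_0^1|g-g(y)|\le\frac C{|J|}\int_J|g-g(y)|\to0 .
\end{equation}

For a large integer $m$, choose $K$ disjoint closed dyadic intervals $Q_1,\dots,Q_K\subset J_*$ of length $2^{-m}$. Let $J_i=\theta_0(Q_i)$. Let $J_i'$ have the same center as $\theta_1(Q_i)$ and twice its length, computed before the redraw. The interval $\Phi_{J_i}(J_i)$ contains $[n_i,n_i+1]$ for some integer $n_i$. For $x\in[0,1]$, set
$$
\rho_i(x)=(\Phi_{J_i}\circ\theta_0)^{-1}(x+n_i)\in Q_i,\qquad
\Psi_i=\Phi_{J_i'}\circ\theta,\qquad S_i=\Psi_i\circ\nu_1\circ\rho_i .
$$
From now on $\nu_1$ is the redrawn curve. The maps $\rho_i$ and $\Psi_i$ are nonrandom, and
$$
\rho_i'\asymp2^{-m},\qquad |\rho_i''|\le C\rho_i',\qquad \Psi_i'\asymp2^m,\qquad|\Psi_i''|\le C(\Psi_i')^2 .
$$
Take $l_0$ so large that every redraw lies in $\mathcal O$ and satisfies $\theta_1(Q_i)\subset J_i'$, $\nu_1'\asymp1$ and $|\nu_1''|\le C$. Then, for every redraw,
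\begin{equation}\label{eq:bounds}
C^{-1}\le S_i'\le C,\qquad|S_i''|\le C .
\end{equation}
Define $\mathsf Sg=K^{-1}\sum_{i}g\circ S_i$ on $[0,1]$. With $t=\rho_i(x)$, compare the values of $g$ at $x$, $\theta_0(t)$, $\theta_1(t)$ and $S_i(x)$ in turn. This gives
\begin{equation}\label{eq:near}
\|g-\mathsf Sg\|\le C_K\,\mathsf d(g).
\end{equation}

We will use the randomness in the following form. Fix a large level $l$ and a parity. Let $\mathcal A$ be generated by all coefficients except the free ones of that level and parity. If $\rho_i(x)$ lies in the cell of level $l$ with index $k$, and $k$ has that parity, then
\begin{equation}\label{eq:local}
S_i(x)=\Psi_i\big(y_i(x)+\sigma_l\,\omega_{lk}\big),\qquad\sigma_l=\varsigma2^{-l(r+1)},
\end{equation}
where $y_i$ is $\mathcal A$-measurable. This holds because, on that cell, the $k$th bump equals one and the other bumps of the same level and parity vanish.

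\paragraph{Step 4: One frequency band.}
We show that there are nonrandom numbers $\delta_K\to0$ such that, for each large $K$, almost surely
\begin{equation}\label{eq:band}
\|\mathsf S\Pi_j\|\le C\delta_K\qquad\text{for all large }j .
\end{equation}
Let $b=\lfloor j/(2r+2)\rfloor$ and $l=b+m$. For $e=(i,k)$, let $I_e$ be the preimage under $\rho_i$ of the $k$th cell of level $l$. Define
$$
M_eg=1_{I_e}\cdot(\Pi_jg)\circ S_i .
$$
Then $K\mathsf S\Pi_j=\sum_eM_e$. We treat the two parities of $k$ separately, and restrict all sums to one of them. By \eqref{eq:local}, the $M_e$ are independent given $\mathcal A$. Each has norm at most $C$ and rank at most $2^j$.

\emph{The mean.} Put $u=\Pi_jg$. For $x\in I_e$, $E[M_eg(x)\mid\mathcal A]$ is the average of $u\circ\Psi_i$ over $[y_i(x)-\sigma_l,y_i(x)+\sigma_l]$. By Lemma \ref{lem:haar} (i), its absolute value is at most
$$
C_K2^{-j}\sigma_l^{-1}\big\{|u(S_i^+(x))|+|u(S_i^-(x))|+E[\,|u(S_i(x))|\mid\mathcal A]\big\}.
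$$
Here $S_i^\pm$ are obtained by setting all coefficients outside $\mathcal A$ to $\pm1$. These maps satisfy \eqref{eq:bounds}, so
\begin{equation}\label{eq:mean}
\Big\|\sum_eE[M_e\mid\mathcal A]\Big\|\le C_K2^{-j}\sigma_l^{-1}\le C_K2^{-j/2}.
\end{equation}

\emph{The graphs.} The interval $I_e$ has length at most $C2^{-b}$. For large $j$, so does the set of all values that $S_i$ can take on $I_e$ given $\mathcal A$. Also, $\Pi_j$ commutes with multiplication by the indicator of any cell of level $b$. Hence $M_e$ is a sum of at most $C$ pieces $1_BM_e1_{B'}$. Here $B$ and $B'$ are $\mathcal A$-measurable cells of level $b$, the first meeting $I_e$ and the second meeting that set of values modulo one.

Number the pieces of each $M_e$. For each number $a$, the $a$th pieces $M_e^a$ define a bipartite multigraph on two copies of the cells of level $b$, in which the edge $e$ joins $B$ to $B'$. For given $i$, all nonempty intervals $I_e$ except the two at the ends have length $\asymp2^{-b}$. By \eqref{eq:bounds}, each vertex therefore meets at most $C_0$ edges with the same $i$, where $C_0$ is an integer that does not depend on $K$. All degrees are at most $C_0K$.

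Let $s$ be the integer in Lemma \ref{lem:sparse}, and let $s'=C_0s$. Let $\Omega_j\in\mathcal A$ be the event that, in each of these graphs, every subgraph with at most $b^2$ vertices has a vertex of degree at most $s'$. If a subgraph violates this, the midpoints of its cells form a dense pair in the sense of Lemma \ref{lem:sparse}. So $\Omega_j$ holds for all large $j$, almost surely.

\emph{The fluctuation.} Let $\ell=2j$, so that $\ell+1\le b^2$ for large $j$. With independent random signs $\varepsilon_e$, put $H=\sum_e\varepsilon_eM_e^a$, and expand $\|H\|^{2\ell}\le\operatorname{tr}(HH^*)^\ell$. After averaging over the signs, a term survives only if its edges form a closed walk that uses each edge an even number of times. Each such term is at most $2^jC^{2\ell}$ in absolute value, and there are $2^b$ starting vertices. With $\delta_K=K^{-1/(4s')}$, Lemma \ref{lem:walk} gives, on $\Omega_j$,
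$$
E_\varepsilon\|H\|^{2\ell}\le2^{j+b+1}(CK\delta_K)^{2\ell}\le(2CK\delta_K)^{2\ell}.
$$
Symmetrization and Minkowski's inequality over $a$ now yield
$$
E\Big[\big\|\textstyle\sum_e(M_e-E[M_e\mid\mathcal A])\big\|^{2\ell}\Bigm|\mathcal A\Big]\le(C'K\delta_K)^{2\ell}\qquad\text{on }\Omega_j ,
$$
with $C'$ independent of $K$. The probability that $\Omega_j$ holds and this norm exceeds $2C'K\delta_K$ is at most $2^{-2\ell}$. The Borel--Cantelli lemma and \eqref{eq:mean} prove \eqref{eq:band}.

\paragraph{Step 5: All frequencies.}
Suppose that \eqref{eq:band} holds for $j\ge j_1$. By Lemma \ref{lem:haar} (ii), for $j\ge j_1$ and $j'\ge-1$,
$$
\|\Pi_{j'}\mathsf S\Pi_j\|\le C\min\{\delta_K,2^{-|j-j'|/2}\}\le C\delta_K^{1/2}2^{-|j-j'|/4}.
$$
Schur's test gives $\|\mathsf S\sum_{j\ge j_1}\Pi_j\|\le C\delta_K^{1/2}$. Since $C$ does not depend on $K$ or on the redraw, we can choose $K$ in advance so that this is at most $1/2$. Then \eqref{eq:near} implies
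\begin{equation}\label{eq:fred}
\|g\|\le C_K\,\mathsf d(g)+C\Big\|\sum_{j<j_1}\Pi_jg\Big\|\qquad\text{for all }g .
\end{equation}
If \eqref{eq:circle} failed, there would be functions $g_k$ with mean zero, norm one and $\mathsf d(g_k)\to0$. Their projections $\sum_{j<j_1}\Pi_jg_k$ lie in a finite-dimensional space, so they converge along a subsequence. By \eqref{eq:fred}, that subsequence is Cauchy. Its limit has mean zero, norm one and $\mathsf d=0$, which contradicts \eqref{eq:erg}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Here constants depend only on $M$, $A$ and $\kappa$. Regret is at most $2$, so we may take $n$ large and discard events of probability $O(n^{-1/2})$. Condition on preliminary estimators that satisfy the two bounds in Assumption \ref{as:first}. The scores are then bounded. Taking conditional expectations, and expanding $h$ around $\hat p_z$ in \eqref{eq:bias}, gives
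\begin{equation}\label{eq:score}
E[R_z\mid X]=\mu+h(\hat p_z)+\beta_z,\qquad
|\beta_z|\le C\epsilon\Big\{\sum_d|\hat m_{dz}-m_{dz}|+|(\gamma-h')(\hat p_z)|+\epsilon\Big\}.
\end{equation}

\emph{The least squares problem.} Let $N$ take either of its two values, so that $N\epsilon\to0$. Write $\|\cdot\|$ for the norm of $L^2(\hat I)$, and extend each spline linearly beyond $\hat I$. The squared values of a spline $f$ at its knots sum to at most $CN\|f\|^2$. Within distance $\epsilon$ of a cell, $|f|+|f'|/N$ is at most $C$ times the largest absolute value of $f$ at the knots of that cell and its neighbors. Each cell contains $\hat p_z(X)$ with probability at most $C/N$. Hence
$$
E[f(\hat p_z)^2]\le C\|f\|^2,\qquad
E[\{f(\hat p_z)-f(p_z)\}^2]\le C(N\epsilon)^2\|f\|^2,\qquad
\int_{\hat I\setminus I}f^2\le CN\epsilon\|f\|^2 .
$$
The last bound, applied to $f-c$, gives $\|f\|\le\|f-c\|\le2\|f-c\|_{L^2(I)}$ for $f\in\mathcal F_N$. With \eqref{eq:stable} and the second bound, we obtain
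$$
\sum_{z\ge1}E[\{f(\hat p_z)-f(\hat p_0)\}^2]\ge\|f\|^2/C\qquad\text{for }f\in\mathcal F_N .
$$
The squares of an orthonormal basis of $\mathcal F_N$ sum to at most $CN$ at every point of $\hat I$. The sample Gram matrices therefore have mean squared Frobenius error at most $CN^2/n\le Cn^{-1/2}$. So there is an event $\Omega$, determined by the covariates and of probability at least $1-Cn^{-1/2}$, on which
$$
\sum_{z\ge1}E_n[\{f(\hat p_z)-f(\hat p_0)\}^2]\ge\|f\|^2/C,\qquad E_n[f(\hat p_0)^2]\le C\|f\|^2\qquad\text{for }f\in\mathcal F_N .
$$
On $\Omega$, the solution of \eqref{eq:ls} is a linear map $\mathsf H:L^2(P_n)^{L-1}\to\mathcal F_N$ of the responses, with norm at most $C$ and rank at most $N$.

Let $h_N\in\mathcal F_N$ be the centered linear interpolant of $h$. Up to an additive constant, it is uniformly within $CN^{-2}$ of $h$, and $|h_N'-h'|\le C/N$. By \eqref{eq:score}, the solution equals
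\begin{equation}\label{eq:dec}
h_N+\mathsf H\beta^*+\mathsf H\zeta,\qquad|\beta^*_z|\le|\beta_z|+|\beta_0|+CN^{-2}.
\end{equation}
Given the covariates, $\beta^*$ is nonrandom, and $\zeta$ is bounded, centered and independent across observations.

\emph{The first half.} Here $|\beta_z|\le C\epsilon$, so
$$
E[1_\Omega\|\tilde h-h_N\|^2]\le C(\epsilon^2+N^{-4}+N/n)\le Cn^{-2/3}.
$$
For a spline, $E[f'(\hat p_z)^2]\le CN^2\|f\|^2$. Truncation does not increase the error, because $|h'|\le M$. Hence $E[(\gamma-h')(\hat p_z)^2]\le Cn^{-1/3}$, where the expectation covers the first half and an independent $X$. By \eqref{eq:score}, the scores of the second half satisfy $E[\beta_z^2]\le C/n$.

\emph{The second half.} We use two standard maximal inequalities (van der Vaart and Wellner, 1996, Lemma 2.3.1, Corollary 2.2.8 and Theorem 2.6.4). First, $E\sup_G|(E_n-E)[1_GB]|\le C\sqrt{v/n}$ for any bounded variable $B$. Second, the same bound holds for the supremum of a process indexed by $\mathcal G\cup\{\emptyset\}$ that vanishes at $\emptyset$ and has sub-Gaussian increments for the metric $Cn^{-1/2}\|1_G-1_{G'}\|_{L^2(P_n)}$. Write
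$$
\hat\Gamma(G)=\Cov_n(1_G,R_0-h(\hat p_0))-\Cov_n(1_G,(\hat h-h)(\hat p_0)).
$$
By \eqref{eq:score} and the first inequality, the expected uniform distance between the first term and $\Gamma(G)$ is at most $C\sqrt{v/n}$.

In the second term, substitute \eqref{eq:dec}. On $\Omega$, the parts $h_N-h$ and $\mathsf H\beta^*$ contribute at most $Cn^{-1/2}$ in expectation, uniformly in $G$. The remaining part has the form $\langle\mathsf B1_G,\zeta\rangle_{L^2(P_n)}$, where the linear map $\mathsf B$ is determined by the covariates and has norm at most $C$. By Hoeffding's inequality, the second maximal inequality applies to it conditionally. Thus
$$
E\Big[1_\Omega\sup_G|\hat\Gamma(G)-\Gamma(G)|\Big]\le C\sqrt{v/n}.
$$
Finally, $\lambda$ is bounded and Lipschitz, and $\Gamma$ is bounded. By \eqref{eq:welfare}, the regret is at most $2\sup_G|\hat\Gamma(G)-\Gamma(G)|+C\sup_G|E_n[1_G]-P(G)|$. \qed

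\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Take $Y_0=0$ and $Y_1\in\{-1,1\}$, and let $\eta>0$ be a small constant. We put priors on $(\mu_1,k_1)$ and hold the law of $(X,Z_0,D)$ fixed. Two laws on $\{-1,1\}$ with means $a,a'\in[-1/2,1/2]$ have Kullback--Leibler divergence at most $C(a-a')^2$. For a uniform prior on a sign $\sigma$, $E|E[\sigma\mid\text{data}]|$ equals the total variation distance between the two conditional laws of the data.

\emph{Part (i).} Let $V$ be uniform on $v$ shattered points and independent of $T$. Let $k_1=0$ and $\mu_1=\eta\sqrt{v/n}\,\sigma_V$, with independent uniform signs. Changing one sign gives a divergence of at most $C\eta^2$ for the whole sample. By Pinsker's inequality and convexity, each sign has $E|E[\sigma_j\mid\text{data}]|\le C\eta$. Since $\Gamma$ is linear in the signs, every rule satisfies
$$
E[\lambda(P(\tilde G))\Gamma(\tilde G)]\le C\eta^2\sqrt{v/n}.
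$$
The set $G=\{\sigma_V=1\}$ has $E[\Gamma(G)]=\frac\eta2(1-1/v)\sqrt{v/n}$, and $\Gamma(G)\geq0$. As $\lambda$ is bounded below, a small $\eta$ proves (i).

\emph{A two-point bound.} Let $\operatorname{dev}(f)=E|f(\nu_0(T))-Ef(\nu_0(T))|$. We claim that
\begin{equation}\label{eq:two}
\mathcal R_n(\nu)\ge c\operatorname{dev}(f)\qquad\text{whenever }\|f\|_{C^2(I)}\le1\text{ and }\mathcal E(f)\le1/n ,
\end{equation}
where $I$ may be taken to be the smallest interval containing all the scores. Extend $f$ to $[0,1]$ with bounded $C^2$ norm. For one uniform sign $\sigma$, set
$$
k_1(u)=\sigma\eta\,(uf(u))',\qquad\mu_1(X)=-\sigma\eta f(\nu_0(T)).
$$
Assumption \ref{as:model} holds for small $\eta$, and $m_{1z}=\sigma\eta\{f(\nu_z(T))-f(\nu_0(T))\}$. The divergence between the two samples is at most $Cn\eta^2\mathcal E(f)\le C\eta^2$. Let $V$ take one of two shattered values, according to whether $f(\nu_0(T))$ exceeds its mean. For each $\sigma$, some $G\in\mathcal G$ has $\Gamma(G)=\eta\operatorname{dev}(f)/2$. Every rule has $E[\lambda(P(\tilde G))\Gamma(\tilde G)]\le C\eta^2\operatorname{dev}(f)$. This proves \eqref{eq:two}.

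\emph{Part (ii).} On $[\nu_0(0),\nu_1(0)]$, let $f$ be a nonzero smooth bump with compact support in $(\nu_0(0),\min\{\nu_1(0),\nu_0(1)\})$. Extend it to $I$, in finitely many steps, by $f\circ\nu_1=f\circ\nu_0$. The extension is $C^2$, because it vanishes near every junction. It has $\mathcal E(f)=0$ and $\operatorname{dev}(f)>0$. Rescale it and apply \eqref{eq:two}.

\emph{Part (iii).} Let $d=L-2$, $a=a_{L-1}-a_0$ and $N=\lceil n^{1/(4d+2)}\rceil$. By Dirichlet's approximation theorem, there is an integer $1\le q\le N^d$ such that each $q(a_z-a_0)/a$ is within $1/N$ of an integer. Define
$$
f(F(y))=c_1N^{-2d}\cos(2\pi qy/a).
$$
For small $c_1$, we have $\|f\|_{C^2(I)}\le1$ and $\mathcal E(f)\le N^{-4d-2}\le1/n$. The frequency in $t$ is bounded away from zero, so $\operatorname{dev}(f)\ge cN^{-2d}$. Now apply \eqref{eq:two}.

\emph{Part (iv).} The maps $y\mapsto a_z+b_zy$ generate a countable solvable group, which is amenable and preserves Lebesgue null sets. We use the theorem of Connes, Feldman and Weiss (1981): outside a null set, the orbit relation of a nonsingular action of a countable amenable group is an increasing union of Borel equivalence relations with finite classes.

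Let $\pi_k(y)$ be the smallest member of the class of $y$ in the $k$th relation. For almost every $t$, $\pi_k(a_z+b_zt)$ does not depend on $z$ once $k$ is large. The variable $\pi_k(a_0+b_0T)$ has no atoms, because $\pi_k$ is finite-to-one. Let $c_k$ be a median of it, and let $f_k(F(y))=\operatorname{sign}(\pi_k(y)-c_k)$. Then $\operatorname{dev}(f_k)=1$ and $\mathcal E(f_k)\to0$.

Both functionals are continuous on $L^2(I)$. For every $\delta>0$, there is therefore a smooth $f$ with $\operatorname{dev}(f)\ge1/2$ and $\mathcal E(f)\le\delta^2$. For large $n$, \eqref{eq:two} applies to $f/(\delta\sqrt n)$. Hence $\liminf_n\sqrt n\,\mathcal R_n(\nu)\ge c/(2\delta)$, and $\delta$ is arbitrary. \qed

\section{Auxiliary lemmas for the proof of Theorem \ref{thm:main}}\label{app:aux}

\begin{lemma}\label{lem:haar}
Let $u=\Pi_jg$ with $j\ge0$.
\begin{enumerate}
\item[(i)] If $\Psi\in C^2[a,b]$ and $\Psi'>0$, then
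$$
\Big|\int_a^bu\circ\Psi\Big|\le2^{-j}\left\{\frac{|u(\Psi(a))|}{\Psi'(a)}+\frac{|u(\Psi(b))|}{\Psi'(b)}+\int_a^b|u\circ\Psi|\frac{|\Psi''|}{(\Psi')^2}\right\}.
$$
\item[(ii)] If $S:[0,1]\to\mathbb R$ satisfies \eqref{eq:bounds}, then $\|\Pi_{j'}(u\circ S)\|\le C2^{-|j-j'|/2}\|u\|$ for all $j'\ge-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
On each cell $B$ of level $j$, $u$ has mean zero and $|u|$ is a constant $u_B$, with $\sum_Bu_B^2=2^j\|u\|^2$. The primitive of $u$ that vanishes at zero is therefore bounded pointwise by $2^{-j}|u|$. Integration by parts gives (i).

For (ii), first let $j'\ge j$. Only cells of level $j'$ that contain a jump of $u\circ S$ contribute to $\Pi_{j'}(u\circ S)$. Each $B$ meets the images, modulo one, of at most $C$ such cells. The squared norm is thus at most $C2^{-j'}\sum_Bu_B^2=C2^{j-j'}\|u\|^2$.

Now let $j'<j$. The squared norm is at most $2^{j'+1}\sum_Q(\int_Qu\circ S)^2$, where $Q$ ranges over the cells of level $j'+1$. Apply (i) to each integral. Each $B$ contains the images of at most $C$ endpoints, so the boundary terms contribute at most $C2^{j'-2j}\sum_Bu_B^2=C2^{j'-j}\|u\|^2$. By the Cauchy--Schwarz inequality, the integral terms contribute at most $C2^{-2j}\|u\|^2$.
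\end{proof}

\begin{lemma}\label{lem:sparse}
Let $S_1,\dots,S_K$ be the random maps of Step 3. Put $\Lambda=4(r+1)$ and $s=32\Lambda^5$, and fix any $C_1>0$. Call a pair of nonempty sets $\mathcal X,\mathcal Y\subset[0,1)$ \emph{dense at level $b$} if $\#\mathcal X+\#\mathcal Y\le b^2$ and, with distances taken modulo one,
\begin{enumerate}
\item[(a)] for each $x\in\mathcal X$, $S_i(x)$ is within $C_12^{-b}$ of $\mathcal Y$ for at least $s$ values of $i$; and
\item[(b)] each $y\in\mathcal Y$ is within $C_12^{-b}$ of $S_i(\mathcal X)$ for at least $s$ values of $i$.
\end{enumerate}
Almost surely, dense pairs exist at only finitely many levels.
\end{lemma}
\begin{proof}
Suppose that a dense pair exists at a large level $b$. Let $N_w$ be the number of cells of level $w$ that meet $\mathcal X$, plus the number that meet $\mathcal Y$. There are at least $\frac12\log_\Lambda b-2$ powers $w$ of $\Lambda$ in $[\sqrt b,b/\Lambda]$. If $N_{\Lambda w}>\Lambda^5N_w$ for all of them, then $b^2\ge\Lambda^{-10}b^{5/2}$, which is false for large $b$. So there is an integer $w\in[\sqrt b,b/\Lambda]$ with
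$$
N:=N_{\Lambda w}\le\Lambda^5N_w,\qquad N\le w^4 .
$$

Choose one of the two sets and one parity of cells of level $w$. In this way we find at least $N_w/4$ points of that set which are $2^{-w}$ apart modulo one. Each of them supplies $s$ triples $(i,x,y)$ with distinct $i$, such that $S_i(x)$ is within $C_12^{-b}$ of $y$. This gives at least $sN_w/4\ge8N$ triples, of which we keep $8N$. Two triples with the same $i$ have their $x$ at least $2^{-w}/C$ apart. If the points were chosen from $\mathcal Y$, this follows from $S_i'\le C$ and $b\ge\Lambda w$.

Round every $x$ and $y$ down to the grid $2^{-\Lambda w}\mathbb Z$. For large $w$, we obtain a list of $N$ grid points and $8N$ triples formed from it, with two properties:
\begin{enumerate}
\item[(1)] the points $\rho_i(x)$ lie in distinct cells of level $2w$; and
\item[(2)] $S_i(x)$ is within $C2^{-\Lambda w}$ of $y$, modulo one, for every triple.
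\end{enumerate}

Fix a list and triples with property (1), which is nonrandom. At least $4N$ of the cells share a parity. Apply \eqref{eq:local} with that parity and $l=2w$, so that $\sigma_l=\varsigma2^{-\Lambda w/2}$. Given $\mathcal A$, the corresponding events in (2) are independent, and each has probability at most $C_K2^{-\Lambda w/2}$. The probability that some such configuration exists for a given $w$ is therefore at most
$$
\sum_{1\le N\le w^4}2^{\Lambda wN}(KN^2)^{8N}\big(C_K2^{-\Lambda w/2}\big)^{4N}
\le\sum_{N\ge1}\big(C_K'\,w^{64}\,2^{-\Lambda w}\big)^N .
$$
This is summable over large $w$. Since $w\ge\sqrt b$, the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $d>s\ge1$ be integers. Consider a multigraph without loops and with degrees at most $d$. Suppose that every subgraph with at most $\ell+1$ vertices has a vertex of degree at most $s$. Then the number of closed walks of length $2\ell$ from a given vertex that use each edge an even number of times is at most
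$$
2(4d)^{2\ell}\Big(\frac{s+1}d\Big)^{\ell/(2s)} .
$$
\end{lemma}
\begin{proof}
Such a walk uses $m\le\ell$ distinct edges and $t+1\le\ell+1$ vertices. In the subgraph that it uses, repeatedly delete a vertex of degree at most $s$, and orient its remaining edges away from it. Every out-degree is then at most $s$, and $m\le st$. Call a step \emph{forward} if it follows the orientation. By reversing the walk if necessary, at the cost of a factor $2$, we may assume that at least $\ell$ steps are forward.

The \emph{parent edge} of a vertex other than the start is the edge by which the walk first enters it. Call a step \emph{cheap} if its edge has been used before, and the step is either forward or leaves a vertex by its parent edge. Suppose that $t_1$ parent edges are first traversed forward and $t_2=t-t_1$ backward. At most $m-t_2$ forward steps are first traversals, so at least $\ell-m+t_2$ steps are cheap. The second traversal of each of the $t_1$ other parent edges is cheap in either direction, so at least $t_1$ steps are cheap. Averaging these two bounds, the number of cheap steps is at least
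$$
\frac{\ell-m+t}2\ge\frac{\ell-m+m/s}2\ge\frac\ell{2s}.
$$

To encode the walk, first record which steps are cheap; there are at most $2^{2\ell}$ patterns. For each other step, record its edge and the orientation of that edge, which allows at most $2d$ choices. A cheap step uses the parent edge or one of the outgoing edges already recorded, which allows at most $s+1$ choices. These data determine the walk, and multiplying the numbers of choices gives the bound.
\end{proof}

\end{document}
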